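# BALANCED LEAST SQUARES: HIGH-PROBABILITY TIGHTNESS FOR FULL-RANK DESIGNS UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the convex relaxation proposed by Vía and Santamaría for maximum likelihood (ML) estimation of a linear system with noisy inputs and $n$ outputs. Their finite-sample tightness guarantee needs the smallest input signal-to-noise ratio $\rho$ to be an eigenvalue of multiplicity at least $n$. We give a guarantee without this condition. Under Gaussian noise, for every full-rank design and every channel, the failure probability with $N$ samples obeys an explicit exponential bound once $\rho>n/N+2\sqrt{n/N}$. The bound depends only on $N$, $n$ and $\rho$, and it is sharp in two senses. For every fixed design violating the multiplicity condition, the failure exponent of the worst channel is exactly $\frac12(\rho-\log(1+\rho))$. For $n\to\infty$ and $n/N\to0$, tightness uniformly over channels and designs has its threshold at $N\rho^2=4n$.

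**Index Terms**— Balanced Least Squares (BLS), Errors in Variables, Semidefinite Relaxation, Gaussian Comparison, Large Deviations.

## 1. INTRODUCTION

When noise enters a linear system together with its input, the system response determines both the mean and the covariance of the output. ML estimation is then a non-convex problem. For vector outputs, Vía and Santamaría [1] proposed a convex relaxation, known as balanced least squares (BLS), which returns the ML estimate whenever its solution has the smallest possible rank.

The guarantee in [1, Lemma 5] states that this happens with probability one if the smallest eigenvalue of the whitened input covariance has multiplicity at least $n$, the number of outputs. For $n\ge2$, this excludes almost every design, and also every system with fewer inputs than outputs. Nevertheless, the simulations in [1] show very few failures when the condition is violated.

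This paper bounds the failure probability for all full-rank designs under Gaussian noise. We first give a deterministic certificate of tightness, which contains the multiplicity condition as a special case. We then show that it fails with exponentially small probability above an explicit sample size, uniformly in the channel and in the number of inputs. Finally, we prove that the exponent is optimal for the worst channel, and that the sample size has the optimal worst-case constant when $1\ll n\ll N$.

We write $|A|$ for the determinant and $\|\cdot\|$ for the Euclidean or spectral norm. The symbols $\preceq$ and $\prec$ denote the semidefinite order, and $M_{1,1}$ is the leading $n\times n$ block of $M$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

## 2. PROBLEM FORMULATION AND PREVIOUS WORKS

We observe

$$y_k=H^T(x_k+u_k)+\varepsilon_k,\qquad k=1,\dots,N, \tag{1}$$

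where $H\in\mathbb R^{m\times n}$ is unknown and the inputs $x_k$ are known and deterministic. The noises $u_k\sim\mathcal N(0,C_u)$ and $\varepsilon_k\sim\mathcal N(0,C_\varepsilon)$ are all independent, with known positive definite covariances. We take $C_u=I$ and $C_\varepsilon=I$ without loss of generality, because whitening preserves ranks and changes the costs below by a constant.

Let $X$ and $Y$ have rows $x_k^T$ and $y_k^T$, and define the sample averages

$$D=\frac{X^TX}N,\quad B=\frac{X^TY}N,\quad R_y=\frac{Y^TY}N,\quad R=\begin{bmatrix}R_y&-B^T\\-B&D\end{bmatrix}.$$

We assume throughout that $D\succ0$, so $N\ge m$. The eigenvalues of $D$ are $d_1\le\dots\le d_m$, and we set $d_i=\infty$ for $i>m$. Let $\rho=d_1$, and let $\mu$ be its multiplicity. Before whitening, $\rho$ is the smallest generalized eigenvalue of $(X^TX/N,C_u)$.

The least squares (LS) estimate is $G=D^{-1}B$, with residual covariance $S=R_y-G^TDG$. For a candidate channel $K$, put $\tilde K=[I\ \ K^T]^T$. Its empirical and theoretical residual covariances are

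$$E(K)=\tilde K^TR\tilde K=S+(K-G)^TD(K-G),\qquad \Sigma(K)=I+K^TK. \tag{2}$$

### 2.1. The BLS Relaxation

The ML estimate minimizes $\operatorname{tr}[E(K)\Sigma(K)^{-1}]+\log|\Sigma(K)|$. The relaxation of [1] is

$$\text{minimize}\quad \operatorname{tr}(RM)-\log|M_{1,1}|\qquad\text{subject to}\quad 0\preceq M\preceq I,\quad \operatorname{tr}M=n. \tag{3}$$

Its feasible points of rank $n$ and finite cost are exactly the projectors $M(K)=\tilde K\Sigma(K)^{-1}\tilde K^T$. On these, the two costs agree.

We call (3) *tight* if it has a unique solution and this solution has rank $n$. In that case it yields the unique ML estimate. We call (3) *loose* if no solution has rank $n$.

### 2.2. Previous Guarantees

The ML problem with $n=1$ is solved in [2–4], and Guo et al. [5] extend the solution to rank-deficient designs. For $n\ge2$, the guarantees we know are those announced in [1]: consistency as $N\to\infty$, rank below $2n$ almost surely, and rank $n$ almost surely if $\mu\ge n$. We do not use them. The broader question of why ML relaxations tend to be tight on noisy data was raised in [6].

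For convex problems over the feasible set of (3), it is known that an eigenvalue gap of the gradient at the solution implies tightness [7, 8]. See also [9] for gap conditions with quadratic costs. Our task is to establish such a gap at a solution that is random and has no closed form.

Our comparison inequality (Lemma 3) is a version with drifts of Mourtada's inequality for the Wills functional [10, Theorem 4.1]. Stojnic [11] uses Slepian-type comparisons to study large deviations at the edge of a Wishart spectrum, and the function $J_\beta$ below is the known rate for the largest Wishart eigenvalue [12]. The new point in Lemma 4 is that this rate remains a valid bound after an arbitrary channel-dependent deformation.

## 3. TIGHTNESS OF BALANCED LEAST SQUARES

### 3.1. Main Results

For $0<\lambda<\rho$, let $V=(I-\lambda D^{-1})^{-1}\succeq I$, and consider the regularized LS estimate $K_\lambda=(D-\lambda I)^{-1}B=VG$. Since $(V-I)D(V-I)=\lambda V(V-I)$, eq. (2) gives

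$$(1+\lambda)\Sigma(K_\lambda)-E(K_\lambda)=(1+\lambda)I+G^T(V^2+\lambda V)G-S. \tag{4}$$

**Lemma 1 (Balance Certificate)** If $E(K_\lambda)\prec(1+\lambda)\Sigma(K_\lambda)$ for some $0<\lambda<\rho$, then (3) is tight. In particular, (3) is tight whenever $S\prec(1+\rho)(I+G^TG)$.

**Remark 1 (The Multiplicity Condition)** Let $\Pi_\rho$ project onto $\ker(D-\rho I)$. If $\mu\ge n$ and $Y$ has a density, then $G^T\Pi_\rho G\succ0$ almost surely. As $V^2\succeq(1-\lambda/\rho)^{-2}\Pi_\rho$, the matrix (4) is positive definite for $\lambda$ close to $\rho$. Thus Lemma 1 contains the tightness guarantee of [1].

For $\beta\ge0$ and $\rho>\beta+2\sqrt\beta$, define

$$J_\beta(\rho)=\frac12\int_{\beta+2\sqrt\beta}^{\rho}\frac{\sqrt{(x-\beta)^2-4\beta}}{1+x}\,dx.$$

In particular, $J_0(\rho)=\frac12(\rho-\log(1+\rho))$.

**Theorem 1 (Finite-Sample Tightness)** Consider the Gaussian model (1) with any $m$, any $D\succ0$ and any $H$. Let $\beta=n/N$. If $\rho>\beta+2\sqrt\beta$, then

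$$\Pr(\text{not tight})\le e^{-NJ_\beta(\rho)}\le\exp\Big[-\tfrac12\big(\sqrt{N(1+\rho)}-\sqrt N-\sqrt n\big)^2\Big]. \tag{5}$$

**Remark 2 (Choice of the Training Length)** For $0<\delta<1$, BLS returns the exact ML estimate with probability at least $1-\delta$ provided that

$$N\ge\left(\frac{\sqrt n+\sqrt{2\log(1/\delta)}}{\sqrt{1+\rho}-1}\right)^2 .$$

This rule needs no bound on $\|H\|$ or on the condition number of $D$.

**Theorem 2 (Sharpness)** The following statements hold in the Gaussian model (1).

(a) Fix $m$, $n$ and $D\succ0$ with $\mu<n$. Then

$$\lim_{N\to\infty}-\frac1N\log\sup_H\Pr(\text{not tight})=\frac12\big(\rho-\log(1+\rho)\big).$$

Moreover, $\Pr(\text{loose})$ has this same exponent at every fixed $H$ such that $\ker H\ne\{0\}$ and $H^Tv=0$ for some nonzero $v\in\ker(D-\rho I)$.

(b) Let $n\to\infty$, $n/N\to0$ and $N\rho^2/n\to\omega\in(0,\infty)$.

- If $\omega>4$, then $\Pr(\text{tight})\to1$ for every sequence of channels and full-rank designs.
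- If $\omega<4$, then $\Pr(\text{loose})\to1$ at $H=0$ for every sequence of designs such that $m=O(n)$ and $d_{j+1}/\rho\to\infty$ for some $j=o(n)$.

**Remark 3 (Scope)** The last condition says that few input directions are as weak as the weakest one. It covers all designs with $m=o(n)$, and square designs such as $D=\operatorname{diag}(\rho,1,\dots,1)$. Theorem 2 concerns the worst case, and other channels may do better. We do not claim that the threshold of Theorem 1 is necessary when $n$ is proportional to $N$.

### 3.2. Proof of the Certificate

We first collect the optimality conditions. They hold for any $R\succeq0$ whose lower block is $D$.

**Lemma 2 (Optimality Conditions)** All solutions of (3) share one block $M_{1,1}=P\succ0$. Let $\alpha_1\le\dots\le\alpha_{n+m}$ be the eigenvalues of $A=R-\operatorname{diag}(P^{-1},0)$.

(i) The matrix $A$ is continuous in $R$, and looseness is an open condition on $R$.

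(ii) If $\alpha_n<\rho$, then (3) is tight.

(iii) If $M(K)$ is a solution, its range is spanned by eigenvectors of $A$ for $\alpha_1,\dots,\alpha_n$, and

$$\tilde K^TA\tilde K=E(K)-\Sigma(K),\qquad E(K)\preceq(1+\alpha_n)\Sigma(K),\qquad\Sigma(K)\preceq I+R_y. \tag{6}$$

*Proof.* The cost is lower semicontinuous on a compact set and finite at $\frac n{n+m}I$, so solutions exist. Strict convexity of $-\log|\cdot|$ makes $P$ unique.

If $R_i\to R$, lower semicontinuity shows that every limit point of solutions for $R_i$ is a solution for $R$. Hence $P$ is continuous. Since the rank-$n$ projectors form a compact set, (i) follows.

The gradient of the cost at any solution is $A$, so every solution minimizes $\operatorname{tr}(AM)$ over the feasible set. By Ky Fan's principle [13], a minimizing projector has its range spanned by eigenvectors for $\alpha_1,\dots,\alpha_n$. When $\alpha_n<\alpha_{n+1}$, this projector is the only minimizer. Since $D$ is a principal submatrix of $A$, interlacing gives $\alpha_{n+1}\ge\rho$. This proves (ii) and the first claim of (iii).

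For a solution $M(K)$ we have $P^{-1}=\Sigma(K)$, which gives the identity in (6). Consequently,

$$\alpha_1\Sigma(K)\preceq E(K)-\Sigma(K)\preceq\alpha_n\Sigma(K),$$

and the left inequality is attained in some direction. As $E(K)\succeq0$, we get $\alpha_1\ge-1$. The leading block of $A\succeq-I$ is the last inequality of (6). ∎

*Proof of Lemma 1.* Keep $D$ and $G$ fixed, and replace $S$ by $S_\tau=(1-\tau)\Sigma(G)+\tau S$, for $0\le\tau\le1$. The data matrix becomes

$$R_\tau=\operatorname{diag}(S_\tau,0)+[-G\ \ I]^TD\,[-G\ \ I].$$

The matrix (4) is affine in $\tau$. It is at least $\lambda I$ at $\tau=0$ and positive definite at $\tau=1$, so it is positive definite along the whole path.

At $\tau=0$, the gradient at $M(G)$ is $[-G\ \ I]^TD[-G\ \ I]$. This matrix is positive semidefinite and annihilates $\tilde G$. Thus $M(G)$ is a solution and $\alpha_n=0$.

Suppose that $\alpha_n=\lambda$ at some $\tau$. By Lemma 2, the solution is a projector $M(K)$, and $Az=\lambda z$ for some $z=\tilde Ka\ne0$. The last $m$ rows of this equation read $(D-\lambda I)Ka=Ba$, so $z=\tilde K_\lambda a$. The identity in (6) gives

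$$z^TR_\tau z=(1+\lambda)\|z\|^2.$$

Hence the quadratic form of (4) vanishes at $a$, a contradiction.

By continuity, $\alpha_n<\lambda<\rho$ at $\tau=1$, and Lemma 2(ii) applies. The second claim follows from (4), because $V^2+\lambda V\succeq(1+\lambda)I$ and $\lambda$ can be taken close to $\rho$. ∎

### 3.3. Proof of the Probability Bound

**Lemma 3 (Gaussian Comparison)** Let $\xi$ and $\eta$ be centered Gaussian vectors with $\mathbb E(\xi_i-\xi_j)^2\le\mathbb E(\eta_i-\eta_j)^2$ for all $i,j$. For any real numbers $\phi_i$,

$$\mathbb E\max_i e^{\xi_i-\frac12\mathbb E\xi_i^2+\phi_i}\le\mathbb E\max_i e^{\eta_i-\frac12\mathbb E\eta_i^2+\phi_i}.$$

*Proof.* Take $\xi$ and $\eta$ independent, and put $\Gamma=\operatorname{Cov}\eta-\operatorname{Cov}\xi$. For $p>1$, let $L(x)=(\sum_ie^{px_i})^{1/p}$ and $\pi_i=e^{px_i}/\sum_je^{px_j}$. Then

$$\partial_iL=L\pi_i,\qquad\partial_{ij}L=L\,[p\pi_i\delta_{ij}-(p-1)\pi_i\pi_j].$$

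Interpolate with

$$x_i(t)=\sqrt{1-t}\,\xi_i+\sqrt t\,\eta_i-\tfrac12\big[(1-t)\mathbb E\xi_i^2+t\,\mathbb E\eta_i^2\big]+\phi_i.$$

Gaussian integration by parts gives

$$\begin{aligned}\frac d{dt}\mathbb EL(x(t))&=\frac12\mathbb E\Big[\sum_{i,j}\Gamma_{ij}\partial_{ij}L-\sum_i\Gamma_{ii}\partial_iL\Big]\\&=\frac{p-1}4\,\mathbb E\Big[L\sum_{i,j}\pi_i\pi_j(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij})\Big]\ge0.\end{aligned}$$

Integrate over $t\in(0,1)$ and let $p\to\infty$. ∎

By monotone convergence, Lemma 3 extends to suprema of continuous processes with continuous drifts, indexed by subsets of a Euclidean space.

**Lemma 4 (A Deformed Wishart Matrix)** Let $W\in\mathbb R^{(N-m)\times n}$ and $Z\in\mathbb R^{m\times n}$ be independent standard Gaussian matrices. Let $Q\in\mathbb R^{m\times n}$ be deterministic, $\lambda>0$, $\gamma=\sqrt{1+\lambda}$, and

$$T=\gamma^{-2}W^TW+Q^TZ+Z^TQ-\lambda Q^TQ.$$

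For $1<s<\gamma$ and $\theta=\gamma(s-1/s)$,

$$\mathbb E\,e^{\theta\lambda_{\max}(T)/2}\le s^N\left(\frac{\gamma-1/s}{\gamma-s}\right)^{n/2}.$$

*Proof. Step 1: linearization.* Put $F=\theta Q$. For a unit vector $e\in\mathbb R^n$ and any $w\in\mathbb R^{N-m}$, define $b=(w,Fe)$, $c=\|b\|$, and

$$\xi=w^TWe+(Fe)^TZe,\qquad\phi=\frac{c^2}2-\frac{\gamma^2}{2\theta}\|w\|^2-\frac\lambda{2\theta}\|Fe\|^2.$$

Then $\mathbb E\xi^2=c^2$, and maximizing over $w$ shows that

$$\tfrac\theta2\lambda_{\max}(T)=\sup_{e,w}\big(\xi-\tfrac12\mathbb E\xi^2+\phi\big). \tag{7}$$

With primes marking a second index $(e',w')$,

$$\begin{aligned}\mathbb E(\xi-\xi')^2&=\|b-b'\|^2+b^Tb'\,\|e-e'\|^2\\&\le\|w-w'\|^2+\|F(e-e')\|^2+cc'\|e-e'\|^2.\end{aligned}\tag{8}$$

*Step 2: the comparison process.* Let $\zeta_0\in\mathbb R^{N-m}$ and $\zeta_1\in\mathbb R^n$ be independent standard Gaussian vectors, and set

$$\psi=(c^2I+F^TF)^{1/2}e,\qquad\eta=w^T\zeta_0+\psi^T\zeta_1.$$

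For $t\ge0$, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give

$$cc'+t\le\sqrt{(c^2+t)(c'^2+t)}\le cc'+t+\tfrac12(c-c')^2.$$

Diagonalizing $F^TF$, we obtain $\psi^T\psi'=e^T(cc'I+F^TF+\Delta)e'$ with $\|\Delta\|\le\frac12(c-c')^2$. Therefore

$$\begin{aligned}\|\psi-\psi'\|^2&=cc'\|e-e'\|^2+\|F(e-e')\|^2+(c-c')^2-2e^T\Delta e'\\&\ge cc'\|e-e'\|^2+\|F(e-e')\|^2.\end{aligned}$$

By (8), the increments of $\eta$ dominate those of $\xi$. Lemma 3 and (7) yield

$$\mathbb E\,e^{\theta\lambda_{\max}(T)/2}\le\mathbb E\sup_{e,w}\exp\big(\eta-\tfrac12\|w\|^2-\tfrac12\|\psi\|^2+\phi\big). \tag{9}$$

*Step 3: separation of the coordinates.* Define

$$\kappa_0=s^2-1,\qquad\kappa_1=\frac{s^2-1}{s(\gamma-s)},\qquad\kappa_2=\gamma s\,\kappa_1>\kappa_1.$$

Direct substitution gives the four identities

$$\frac{\gamma^2}\theta=1+\frac1{\kappa_0}+\frac1{\kappa_1},\qquad\frac\lambda\theta=1+\frac1{\kappa_1}+\frac1{\kappa_2},$$

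$$1+\kappa_1=\frac{\gamma-1/s}{\gamma-s},\qquad1+\kappa_2=s^2(1+\kappa_1).$$

Work in an orthonormal eigenbasis of $F^TF$, with eigenvalues $t_i$, so that $\psi_i^2=(c^2+t_i)e_i^2$. Put $k_i=\kappa_2$ if $t_i>0$, and $k_i=\kappa_1$ otherwise. The first two identities give

$$-2\phi=\frac{\|w\|^2}{\kappa_0}+\frac{c^2}{\kappa_1}+\frac{\|Fe\|^2}{\kappa_2}\ge\frac{\|w\|^2}{\kappa_0}+\sum_{i=1}^n\frac{\psi_i^2}{k_i}.$$

Insert this in (9), and let $w$ and $\psi$ range freely. For a standard Gaussian scalar $\zeta$ and $k>0$,

$$\mathbb E\sup_{x\in\mathbb R}e^{x\zeta-\frac12(1+1/k)x^2}=\sqrt{1+k}.$$

Hence (9) is at most $(1+\kappa_0)^{(N-m)/2}\prod_i(1+k_i)^{1/2}$. At most $m$ of the $t_i$ are positive, so this is at most $s^{N-m}s^m(1+\kappa_1)^{n/2}$. ∎

*Proof of Theorem 1.* Write $\Sigma=\Sigma(H)$. The matrix $(Y-XH)\Sigma^{-1/2}$ is standard Gaussian. Projecting it on the column space of $X$ and on the orthogonal complement gives

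$$G=H-(ND)^{-1/2}Z\,\Sigma^{1/2},\qquad NS=\Sigma^{1/2}W^TW\,\Sigma^{1/2}, \tag{10}$$

with $W$ and $Z$ as in Lemma 4.

Fix $0<\lambda<\rho$, and suppose that (3) is not tight. By Lemma 1, eq. (4) and $V^2\succeq V$, some $a\ne0$ satisfies

$$\gamma^{-2}a^TSa\ge\|a\|^2+g^TVg,\qquad g=Ga. \tag{11}$$

Put $h=Ha$, and scale $a$ so that $e=\Sigma^{1/2}a$ is a unit vector. This means that $\|a\|^2+\|h\|^2=1$. Completing a square gives

$$g^TVg\ge2h^Tg-h^TV^{-1}h=\|h\|^2+2h^T(g-h)+\lambda h^TD^{-1}h.$$

With the deterministic matrix $Q=\sqrt N D^{-1/2}H\Sigma^{-1/2}$, eqs. (10) and (11) now imply

$$\gamma^{-2}\|We\|^2\ge N-2(Qe)^TZe+\lambda\|Qe\|^2.$$

Thus $\lambda_{\max}(T)\ge N$. By Markov's inequality and Lemma 4, $\Pr(\text{not tight})\le e^{-N\Phi(s,\gamma)}$, where

$$\Phi(s,\gamma)=\frac\gamma2\Big(s-\frac1s\Big)-\log s-\frac\beta2\log\frac{\gamma-1/s}{\gamma-s}. \tag{12}$$

Letting $\lambda\uparrow\rho$ extends this bound to $\gamma=\sqrt{1+\rho}$ and every $1<s<\gamma$.

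It remains to choose $s$. For $\gamma>1+\sqrt\beta$, the equation

$$(\gamma-s)(\gamma-1/s)=\beta \tag{13}$$

has a unique root $s(\gamma)\in(1,\gamma)$. Differentiating (12), we find that at this root

$$\partial_s\Phi=\frac{\gamma(s+1/s)-2}{2s}\Big[1-\frac\beta{(\gamma-s)(\gamma-1/s)}\Big]=0,\qquad\partial_\gamma\Phi=s-\frac1s.$$

As $\gamma\downarrow1+\sqrt\beta$, we have $s(\gamma)\to1$ and $\Phi\to0$. Moreover, with $x=\gamma^2-1$, eq. (13) gives

$$s-1/s=\gamma^{-1}\sqrt{(x-\beta)^2-4\beta}.$$

Integrating in $\gamma$ shows that $\Phi(s(\gamma),\gamma)=J_\beta(\gamma^2-1)$, which is the first inequality of (5).

Finally, (13) implies $\gamma-s\le\sqrt\beta$, so $s-1/s\ge s-1\ge\gamma-1-\sqrt\beta$. Integrating this bound gives the second inequality. ∎

### 3.4. Proof of Sharpness

**Lemma 5 (A Necessary Condition)** If (3) has a solution $M(K)$, and $v$ is a unit vector with $Dv=\rho v$, then

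$$\alpha_n\le\rho+\sqrt{1+\|R_y\|}\;\|B^Tv\|.$$

*Proof.* Let $z_0=(0,v)$ and $z=(I-M(K))z_0$. By (6),

$$\|z\|^2=v^T(I+KK^T)^{-1}v\ge(1+\|R_y\|)^{-1}.$$

The matrix $A$ commutes with $M(K)$, and its eigenvalues on $\ker M(K)$ are at least $\alpha_n$. Also, $(A-\rho I)z_0=(-B^Tv,0)$. Hence

$$(\alpha_n-\rho)\|z\|^2\le z^T(A-\rho I)z=z^T(A-\rho I)z_0\le\|z\|\,\|B^Tv\|.\qquad∎$$

*Proof of Theorem 2(a).* Since $J_{n/N}(\rho)\to J_0(\rho)$, Theorem 1 gives the upper bound on the probabilities. It suffices to prove a matching lower bound on $\Pr(\text{loose})$ at the channels in the statement, which include $H=0$.

Let $\mathcal V=\ker(D-\rho I)$. Take unit vectors $a$ and $v\in\mathcal V$ with $Ha=0$ and $H^Tv=0$. Fix $\delta>0$, write $\Sigma=\Sigma(H)$, and put

$$S_0=\Sigma+(\rho+\delta)aa^T.$$

Because $\dim\mathcal V\le n-1$, there are matrices $G_0$ arbitrarily close to $H$ such that $G_0a=0$ and $G_0^T$ is injective on $\mathcal V$. We claim that the data $(G,S)=(G_0,S_0)$ are loose when $G_0$ is close enough to $H$.

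Suppose instead that $M(K)$ is a solution. As $G_0\to H$, the matrix $R_y$ stays bounded and $B^Tv=\rho G_0^Tv\to0$. By Lemma 5, we may therefore assume

$$\alpha_n<\min(\rho+\delta,\ d_{\mu+1}). \tag{14}$$

The vector $z=(a,0)$ is an eigenvector of $R$ with eigenvalue $1+\rho+\delta$. Conjugation by the block diagonal reflection $I-2zz^T$ thus preserves (3). Since $P$ is unique, $Pa=pa$ for some $p>0$. It follows that $Az=\alpha z$, where $\alpha=1+\rho+\delta-1/p$.

As $A$ commutes with $M(K)$, the nonzero vector $M(K)z=p\,(a,Ka)$ is also an eigenvector for $\alpha$. It lies in the range of $M(K)$, so $\alpha\le\alpha_n$. Subtracting $pz$ gives $A(0,Ka)=\alpha(0,Ka)$, that is,

$$B^TKa=0,\qquad DKa=\alpha Ka.$$

By (14), the second equation forces $Ka\in\mathcal V$. The first then reads $\rho G_0^TKa=0$, so $Ka=0$. Consequently $p=1$ and $\alpha=\rho+\delta$, which contradicts (14). This proves the claim.

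By Lemma 2(i), a whole neighborhood of $(G_0,S_0)$ is loose. For $N\ge m+n$, eq. (10) shows that the density of $(G,S)$ is the product of a Gaussian density and a Wishart density. By Stirling's formula it equals $e^{-N\mathcal I(G,S)+o(N)}$, locally uniformly on $S\succ0$, with

$$2\mathcal I(G,S)=\operatorname{tr}\big[\Sigma^{-1}(G-H)^TD(G-H)\big]+\operatorname{tr}(\Sigma^{-1}S)-n-\log|\Sigma^{-1}S|.$$

Therefore $\liminf\frac1N\log\Pr(\text{loose})\ge-\mathcal I(G_0,S_0)$. Since $\Sigma a=a$, we have $\mathcal I(H,S_0)=J_0(\rho+\delta)$. Let $G_0\to H$ and then $\delta\to0$. ∎

*Proof of Theorem 2(b).* Here $\rho=(\sqrt\omega+o(1))\sqrt\beta$. For $\omega>4$, the last bound in (5) is $\exp[-\frac n2(\sqrt\omega/2-1+o(1))^2]$, which tends to zero.

Now let $\omega<4$ and $H=0$. A $p\times q$ standard Gaussian matrix has norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$ [14, Theorem II.13]. Hence, with probability tending to one,

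$$r:=\|D^{1/2}G\|=O(\sqrt\beta),\qquad\|R_y\|\le1+O(\sqrt\beta).$$

Work on this event, and suppose that $M(K)$ is a solution. Since $\|B^Tv\|\le r\sqrt\rho=o(\sqrt\beta)$, Lemma 5 gives

$$\alpha_n\le(\sqrt\omega+o(1))\sqrt\beta. \tag{15}$$

By (6), $\|E(K)\|=O(1)$, so (2) gives $\|D^{1/2}K\|=O(1)$.

We next show that $K$ is small along the strong input directions. By Lemma 2(iii), $A\tilde K=\tilde K\Lambda$ for some matrix $\Lambda$. The two block rows are

$$\Lambda=R_y-\Sigma(K)-B^TK,\qquad DK=B+K\Lambda. \tag{16}$$

The first equation and $\Sigma(K)\succeq I$ imply, for all $x$,

$$x^T\Lambda x\le\big(\|R_y\|-1+r\|D^{1/2}K\|\big)\|x\|^2\le O(\sqrt\beta)\|x\|^2.$$

Let $\Pi$ project onto the eigenvectors of $D$ with indices above $j$, and put $\sigma=\|\Pi K\|$. If $\sigma>0$, let $\ell$ be a top unit left singular vector of $\Pi K$, and put $d=\ell^TD\ell\ge d_{j+1}$. Multiply the second equation of (16) by $\ell^T$ on the left and by $K^T\ell$ on the right. As $\Pi$ commutes with $D$, we obtain

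$$d\sigma^2\le r\sigma\sqrt d+O(\sqrt\beta)\,\sigma^2.$$

Since $d_{j+1}/\sqrt\beta\to\infty$, eventually $\sigma^2\le4r^2/d_{j+1}=o(\sqrt\beta)$.

The kernel of $(I-\Pi)K$ has codimension at most $j$. For $a$ in this kernel, eqs. (2) and (6) give

$$a^TSa\le a^TE(K)a\le(1+\alpha_n)(1+\sigma^2)\|a\|^2.$$

Fix $t\in(\sqrt\omega,2)$. By (15), eventually at most $j=o(n)$ eigenvalues of $S$ exceed $1+t\sqrt\beta$.

On the other hand, put $N'=N-m$. By the Bai–Yin theorem [15], when $n\to\infty$ and $n/N'\to0$, the empirical spectral distribution of $\sqrt{N'/n}\,(W^TW/N'-I)$ converges in probability to the semicircle law on $[-2,2]$. We have $S=W^TW/N$ and $N'/N=1-O(\beta)$. So, with probability tending to one, a fixed positive fraction of the eigenvalues of $S$ exceeds $1+t\sqrt\beta$. Hence, with probability tending to one, no solution has rank $n$. ∎

## 4. NUMERICAL RESULTS

The first bound in (5) can be evaluated by solving the quadratic equation (13) and substituting in (12). The table gives its values, rounded upwards, for $n=4$ and $\rho=1$. They are not simulation results, and they hold for every channel and every $m\le N$.

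| $N$ | 50 | 100 | 200 |
|---|---|---|---|
| Bound on $\Pr(\text{not tight})$ | $0.12$ | $2.4\times10^{-4}$ | $2.2\times10^{-10}$ |

For these parameters, Theorem 1 applies from $N=24$. The experiments of [1], with $N=20$ and $\rho\le1$, lie outside its range, although Lemma 1 can be tested on any individual data set.

## 5. CONCLUSIONS

Under Gaussian noise, BLS returns the exact ML estimate with high probability for every full-rank design and every channel, once the sample size exceeds an explicit function of the number of outputs and the weakest input signal-to-noise ratio. For fixed designs outside the multiplicity condition, we have found the exact worst-channel failure exponent. For $1\ll n\ll N$, we have shown that the worst-case sample threshold is $4n/\rho^2$. The exact threshold for $n$ proportional to $N$ remains open.
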